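\documentclass[preprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Quantum discriminative canonical correlation analysis with nearly optimal dependence on the condition number and the spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discriminative Canonical Correlation Analysis (DCCA) extracts $d$ pairs of projection vectors from $n$ labelled samples with two views of dimensions $p$ and $q$. The quantum algorithm of Li et al.\ prepares these vectors as states at a cost proportional to $n\sqrt{p+q}\,\kappa^3$ and to three inverse precisions, where $1/\kappa$ bounds from below the nonzero eigenvalues of the trace-normalized covariance matrix. Given quantum access to the entries and the class boundaries, we prepare the same states in time $\tO(\nu\sqrt d\,\kappa/\gamma)$, provided that the first $d+1$ eigenvalues are separated by $\gamma$ times the largest class size. Here $\nu$ is, up to a constant, the ratio of the largest entry to the root mean square of the centered entries. The size of the data and the accuracy of the states otherwise enter only through logarithms. For every fixed $d$ we prove a matching worst-case lower bound of $\Omega(\nu\kappa/\gamma)$ queries. For fixed $d$ and bounded $\nu$ we also determine, up to logarithms, the dependence on the number of classes and on the ordinary condition number, and we show that classical algorithms need $\Omega(\kappa^2/\gamma^2)$ entry queries in the worst case.
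\end{abstract}

\maketitle

\section{Introduction}

A quantum computer can hold a long vector in few qubits and transform it without listing its coordinates. This is the basis of the quantum algorithms for linear systems~\cite{HHL}, principal component analysis~\cite{QPCA} and discriminant analysis~\cite{QLDA}. Their running times contain powers of condition numbers, precisions and sometimes dimensions, and it is important to know which of these factors are forced by the problem.

Discriminative Canonical Correlation Analysis (DCCA), due to Sun et al.~\cite{DCCA}, is a supervised version of Canonical Correlation Analysis (CCA). Its input consists of $n$ samples from $c$ classes, each observed in two views of dimensions $p$ and $q$. Its output consists of the $d$ leading solutions of a generalized eigenvalue problem. Li et al.~\cite{Li} gave the first quantum algorithm for this task. With the entries stored in Quantum Random Access Memory (QRAM), their bound for preparing the solutions as quantum states is
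\begin{equation}\label{eq:Li}
\tO\!\left(\frac{d\,n\sqrt{p+q}\;\mu^5\kappa^3}{m_0^3\,\epsilon_1\epsilon_2\epsilon_4}\right).
\end{equation}
Here $\mu$ bounds the entries, $m_0$ is a typical size of a centered entry, and $\kappa$ is a condition parameter of the trace-normalized covariance matrix. The numbers $\epsilon_1,\epsilon_2$ are errors of sample means and $\epsilon_4$ is the error of the eigenvalues. In their parameter regime the bound is $\tO(n\sqrt{p+q})$.

Liu et al.~\cite{Liu} later removed the errors of the means by applying a centering projector, using a QRAM structure that also stores norms. They then call the solver of Shao and Liu~\cite{Shao}. In the notation below, this costs $\tO(\chi\kappa^2/\gamma)$ for one eigenvalue estimation on a supplied input state, before any search for the leading eigenvectors. More recently, Low~\cite{Low} gave algorithms for estimating generalized eigenvalues from a trial state. Ahammad~\cite{Ahammad} proved tight block-encoding bounds for transforming and estimating generalized singular values, with an application to discriminant analysis. There are also quantum-inspired classical algorithms for CCA~\cite{qiCCA} and for discriminant analysis~\cite{Chia}. To our knowledge, no lower bound was known for preparing the DCCA projection vectors.

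In this paper we determine the quantum query complexity of DCCA for fixed $d$, up to logarithms. Suppose that the first $d+1$ eigenvalues are separated by $\gamma$ times the largest class size. Let $\chi\le\sqrt\kappa$ be the ordinary condition number of the centered data, and let $\nu$ be the normalization factor of Eq.~\eqref{eq:par}, which is $O(\mu/m_0)$ under the assumptions of Ref.~\cite{Li}. Our algorithm (Theorem~\ref{thm:upper}) runs in time
\begin{equation}\label{eq:main}
\tO\!\left(\frac{\nu\sqrt\kappa}{\gamma}\Big[\sqrt{\min(c,\kappa)}+\min\big(d\chi,\sqrt{d\kappa}\big)\Big]\right)
\le\tO\!\left(\frac{\nu\sqrt d\,\kappa}{\gamma}\right).
\end{equation}
Compared with Eq.~\eqref{eq:Li}, the factors $\sqrt{p+q}$ and $1/(\epsilon_1\epsilon_2)$ disappear, $\kappa^3$ becomes $\kappa$, $d$ becomes $\sqrt d$, and $1/\gamma$ replaces $n/\epsilon_4$.

For fixed $d$, Theorem~\ref{thm:lower} shows that the right side of Eq.~\eqref{eq:main} is optimal in the worst case, jointly in $\nu$, $\kappa$ and $\gamma$. If $\nu$ is also bounded, the left side is optimal jointly in $\kappa$, $\chi$, $c$ and $\gamma$. The same theorem gives a worst-case speedup that is at least quadratic over every classical algorithm with entry access. Theorem~\ref{thm:block} shows that the factor $\sqrt d$ is necessary for algorithms that use the data only through a block-encoding. All optimality statements are up to logarithms.

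We work in the space of samples, where DCCA depends on the data only through a projector. For CCA this viewpoint is classical~\cite{BG}, and a related quantum use of projectors appears in Ref.~\cite{Ahammad}. We center the data as in Ref.~\cite{Liu} and use quantum singular value transformation~\cite{GSLW}. The remaining savings have three sources. The class labels give an initial state that overlaps all wanted eigenvectors. A search at several resolutions finds $d$ eigenvectors for nearly the search cost of one; it uses threshold bisection as in Ref.~\cite{LT}. Finally, each eigenvector is converted into a projection vector from a single copy, in the manner of quantum rejection sampling~\cite{ORR}, so the search is never repeated. The lower bounds embed into DCCA a variant of the surjectivity problem~\cite{BM} and the problem of detecting the bias of a coin~\cite{NW}.

Sec.~\ref{sec:review} recalls DCCA. Sec.~\ref{sec:quantum} presents the algorithm, its complexity and the lower bounds, and Sec.~\ref{sec:con} concludes. The longer proofs are in the appendices.

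\section{Review of the classical DCCA}\label{sec:review}

Let the columns of $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ be the two views of the samples, ordered by class, and let $M=\binom AB$. Class $k$ has $n_k\ge1$ samples. Put $n'=\max_kn_k$ and $n''=\min_kn_k$.

\emph{\textbf{Step 1.} Mean-centering.}
Form $X=AJ$ and $Y=BJ$, where $J=I-\mathbf 1\mathbf 1^T/n$.

\emph{\textbf{Step 2.} The generalized eigenvalue problem.}
Let $C_{ij}=1$ if samples $i$ and $j$ have the same class, and $C_{ij}=0$ otherwise. DCCA maximizes $\bw_x^TXCY^T\bw_y$ subject to $\|X^T\bw_x\|=\|Y^T\bw_y\|=1$. Write
\[
Z=\diag(X,Y),\qquad
\mathcal C=\begin{pmatrix}0&C\\C&0\end{pmatrix},\qquad
D=Z\mathcal CZ^T,\qquad E=ZZ^T .
\]
The pairs of projection vectors $\bw=\binom{\bw_x}{\bw_y}$ are the solutions $\bw_1,\dots,\bw_d$ of
\begin{equation}\label{eq:gep}
D\bw=\lambda E\bw
\end{equation}
for the largest eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. If $E$ is singular, the solutions are taken in its range. Ordinary CCA is the case $c=n$.

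\section{Quantum algorithm for DCCA}\label{sec:quantum}

We first move Eq.~\eqref{eq:gep} to the space of samples. Let $Z^+$ be the pseudoinverse of $Z$, let $P=Z^+Z$ be the projector onto the row space of $Z$, and define
\[
W=P\mathcal CP/n' .
\]
Then $\|W\|\le1$. Since $W$ is symmetric and block off-diagonal, its eigenvalues are $\pm\theta_1,\dots,\pm\theta_n$ with $\theta_1\ge\dots\ge\theta_n\ge0$. Let $\bu_i$ be orthonormal eigenvectors for the $\theta_i$.

\begin{lemma}\label{lem:red}
For $\theta\neq0$, the map $\bu\mapsto(Z^T)^+\bu$ is a bijection from the $\theta$-eigenspace of $W$ onto the solutions of Eq.~\eqref{eq:gep} with $\lambda=n'\theta$ in the range of $E$.
\end{lemma}
\begin{proof}
The map $\bw\mapsto\bu=Z^T\bw$ is a bijection from the range of $E$ onto the range of $P$, with inverse $(Z^T)^+$. Eq.~\eqref{eq:gep} reads $Z(\mathcal C\bu-\lambda\bu)=0$. As $Z$ and $P$ have the same kernel, this is equivalent to $P\mathcal CP\bu=\lambda\bu$. Every eigenvector of $W$ with nonzero eigenvalue lies in the range of $P$.
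\end{proof}

We therefore set $\lambda_i=n'\theta_i$ and $\bw_i=(Z^T)^+\bu_i$. We write $|\bw_i\rangle$ for the state with amplitudes $\bw_i/\|\bw_i\|$.

Let $\mu\ge\max_{ij}|M_{ij}|$ and $\alpha=\mu\sqrt{2n(p+q)}$, and let $\sigma>0$ be a lower bound on the nonzero singular values of $Z$. An instance \emph{has parameters} $(\nu,\kappa,\chi,\gamma)$ if
\begin{equation}\label{eq:par}
\frac{\alpha}{\|Z\|_F}\le\nu,\qquad
\frac{\|Z\|_F^2}{\sigma^2}\le\kappa,\qquad
\frac{\|Z\|}{\sigma}\le\chi,\qquad
\min_{i\le d}(\theta_i-\theta_{i+1})\ge\gamma>0 .
\end{equation}
These numbers, as well as $\mu$ and $\sigma$, are given to the algorithm. We may always take $\chi\le\sqrt\kappa$. The nonzero eigenvalues of $\rho_E=E/\tr E$ are at least $1/\kappa$, and $d\le\operatorname{rank}Z\le\kappa$. We abbreviate $\Lambda=\alpha/\sigma\le\nu\sqrt\kappa$.

\subsection{Algorithm}

The QRAM supplies the oracles
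\[
\mathbf O_M:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|M_{ij}\rangle,\qquad
\mathbf O_c:|k\rangle|0\rangle\mapsto|k\rangle|n_1+\dots+n_k\rangle .
\]
This is the model of Ref.~\cite{Li}, except that we store the class boundaries in place of the class sizes and a padded copy of $M$. A \emph{query} is a call to $\mathbf O_M$ or its inverse. Time counts gates and QRAM calls, and excludes the data-independent compilation of circuits. The notation $\tO$ hides powers of $\log(\nu\kappa/(\gamma\epsilon))$ and, in time bounds only, of $\log(n(p+q))$.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon<1/2$. On every instance with $c$ classes and parameters $(\nu,\kappa,\chi,\gamma)$, the algorithm below outputs a state within trace distance $\epsilon$ of $|\bw_1\rangle\otimes\dots\otimes|\bw_d\rangle$. With probability at least $1-\epsilon$ it also outputs $\lambda_1,\dots,\lambda_d$ to additive error $\gamma n'/8$. Its time and number of queries are bounded by Eq.~\eqref{eq:main}.
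\end{theorem}

A \emph{block-encoding} of a matrix $L$ with $\|L\|\le1$ is a unitary whose upper left block is $L$. Block-encodings can be multiplied and adjointed. We use the following known tools. The numbering of Ref.~\cite{GSLW} is that of its arXiv version.

\begin{lemma}[known subroutines]\label{lem:tools}
Let $0<\tau\le1$ and $0<\zeta<1/2$. Each task below takes $\tau^{-1}\operatorname{polylog}(1/(\tau\zeta))$ controlled calls to the given circuit and its inverse.

(a) (Corollary 18 and Lemma 25 of Ref.~\cite{GSLW}.) From a block-encoding of $L$ with singular value decomposition $\sum_ks_k\mathbf x_k\mathbf y_k^\dagger$, block-encode $\sum_kg(s_k)\mathbf x_k\mathbf y_k^\dagger$. Here $g$ is an odd real polynomial with $|g|\le1$ on $[-1,1]$ and $g\ge1-\zeta$ on $[\tau,1]$.

(b) (Theorem 41 of Ref.~\cite{GSLW}.) If the nonzero singular values of $L$ are at least $\tau$, block-encode $\tau L^+/2$ to error $\zeta$.

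(c) (Hamiltonian simulation~\cite{GSLW} and phase estimation with medians.) If $L=\sum_\theta\theta\,\Pi_\theta$ is Hermitian, implement to error $\zeta$ a unitary $\sum_\theta\Pi_\theta\otimes V_\theta$ such that $V_\theta|0\rangle$ holds a number within $\tau$ of $\theta$ with probability at least $1-\zeta$.

(d) (Amplitude estimation~\cite{BHMT} and Theorem 27 of Ref.~\cite{GSLW}.) If a circuit raises a flag with probability $x$, estimate $\sqrt x$ to within $\tau$ with probability at least $1-\zeta$. If $x\ge\tau^2$, prepare the normalized flagged component of its output by a unitary circuit, to error $\zeta$.
\end{lemma}

We describe the algorithm as if these circuits had no implementation error. Such errors are treated in Sec.~\ref{sec:cost}. The symbol $\zeta$ also denotes the small failure probability of a subroutine.

\emph{\textbf{Step 1.} Block-encode $W$.}

(1.1) On a column index $|j\rangle$, prepare the uniform superposition of row indices $|i\rangle$. Query the entry $(i,j)$ of $\diag(A,B)$, rotate a flag to amplitude equal to this entry divided by $\mu$, and undo the query. Projecting the column register onto its uniform superposition gives a block-encoding of $\diag(A,B)/\alpha$. Multiplying by the projector $\diag(J,J)$ gives a block-encoding of $Z/\alpha$ with $O(1)$ queries.

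(1.2) Lemma~\ref{lem:tools}(a) with $\tau=1/\Lambda$ block-encodes the partial isometry $V$ in the polar decomposition of $Z$, and hence $P=V^TV$. Lemma~\ref{lem:tools}(b) block-encodes $\sigma Z^+/2$. Both cost $\tO(\Lambda)$.

(1.3) Let $Q\in\mathbb R^{2n\times2c}$ be the isometry whose columns are the normalized class indicators in the two views. To apply $Q$, prepare the uniform superposition over the interval of class $k$, and erase $k$ by binary search in $\mathbf O_c$. We have
\[
\mathcal C/n'=QRQ^T,\qquad R=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\diag(n_1/n',\dots,n_c/n').
\]
One controlled rotation and a bit flip block-encode $R$. Thus $PQ$ and $W=PQRQ^TP$ have block-encodings of cost $\tO(\Lambda)$.

\emph{\textbf{Step 2.} Prepare an initial state.}

\begin{lemma}\label{lem:seed}
At cost $\tO(\Lambda)$, and with probability at least $1-\zeta$, one can find a number $\omega\ge1/(8\min(c,\kappa))$ with the following property. For each $0<\tau\le1$ there is a circuit of cost $\tO(\Lambda/\tau)$ whose unnormalized flagged output has a reduced operator $\varrho$ on $\mathbb C^{2n}$ satisfying
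\begin{equation}\label{eq:seed}
\varrho\preceq2\omega I,\qquad \bu_i^T\varrho\,\bu_i\ge\omega\quad\text{whenever }\theta_i\ge\tau .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:seed}.
\end{proof}

\emph{\textbf{Step 3.} Find the leading eigenvectors of $W$.}

The search proceeds in rounds. At the start of a round we hold $|\bu_1\rangle,\dots,|\bu_k\rangle$ and estimates $\hat\theta_1,\dots,\hat\theta_k$ with error at most $\gamma/8$. Initially $k=0$ and $\hat\theta_0=2$. While $k<d$, put
\[
j=d-k,\qquad h=\lceil j/2\rceil,\qquad\delta=j\gamma/8,
\]
and do the following.

(3.1) Form the circuit of Lemma~\ref{lem:seed} with $\tau=4\delta$, followed by eigenvalue estimation for $W$ with precision $\delta$. Let $\mathcal E_t$ be the event that the flag is raised and the estimate lies in $[t,\hat\theta_k+\delta]$.

(3.2) Use amplitude estimation as a test which calls $t$ \emph{light} if $\Pr\mathcal E_t\le5j\omega$ and \emph{heavy} if $\Pr\mathcal E_t\ge10j\omega$. Either answer is allowed in between. If $0$ is called light, take $t=0$. Otherwise bisect the grid $0,\delta,2\delta,\dots$, whose first point above $\hat\theta_k+\delta$ is light. This finds a point $t$ called light such that $t-\delta$ was called heavy.

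(3.3) Repeat $\lceil20j\ln(j/\zeta)\rceil$ times: prepare the state conditioned on $\mathcal E_t$, estimate its eigenvalue with precision $\gamma/8$, measure this estimate, and store the register.

(3.4) For $i=k+1,\dots,k+h$ in turn, let $\hat\theta_i$ be the largest stored estimate that is at most $\hat\theta_{i-1}-\gamma/2$, and keep the corresponding register. Replace $k$ by $k+h$.

Amplification is thus applied only to the coarse estimate, which costs $j$ times less than the fine one.

\begin{lemma}\label{lem:search}
With failure probability $\tO(d\zeta)$, Step 3 yields $|\bu_1\rangle,\dots,|\bu_d\rangle$ and estimates with $|\hat\theta_i-\theta_i|\le\gamma/8$. Its cost is $\tO\big((\Lambda/\gamma)(\omega^{-1/2}+d)\big)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:search}.
\end{proof}

\emph{\textbf{Step 4.} Postprocessing.}

Each $|\bu_i\rangle$ is converted into $|\bw_i\rangle$ without calling Step 3 again.

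\begin{lemma}\label{lem:post}
Let $i\le d$. From one copy of $|\bu_i\rangle$ and an estimate of $\theta_i$ with error at most $\gamma/8$, one obtains $|\bw_i\rangle$ with probability at least $1-\zeta$ at cost $\tO\big(\Lambda\|Z\bu_i\|/(\gamma\sigma)\big)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:post}.
\end{proof}

\subsection{Complexity analysis}\label{sec:cost}

The costs are collected in TABLE~\ref{tab:cost}.

\begin{table}[htb]
\caption{\label{tab:cost}The cost of each step, with $\Lambda\le\nu\sqrt\kappa$.}
\begin{ruledtabular}
\begin{tabular}{lll}
step & output & cost\\\hline
1 & block-encodings of $PQ$, $W$, $\sigma Z^+/2$ & $\tO(\Lambda)$ per call\\
2 & initial state & $\tO(\Lambda/\tau)$ per call\\
3 & $\hat\theta_i$ and $|\bu_i\rangle$ for all $i\le d$ & $\tO\big((\Lambda/\gamma)(\sqrt{\min(c,\kappa)}+d)\big)$\\
4 & $|\bw_i\rangle$ for all $i\le d$ & $\tO\big((\Lambda/\gamma)\min(d\chi,\sqrt{d\kappa})\big)$
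\end{tabular}
\end{ruledtabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:seed} and~\ref{lem:search} give the third row of the table. The $\bu_i$ are orthonormal, so $\sum_{i\le d}\|Z\bu_i\|^2\le\|Z\|_F^2$. Together with the Cauchy--Schwarz inequality and $\|Z\bu_i\|\le\|Z\|$, this yields
\[
\sum_{i\le d}\frac{\|Z\bu_i\|}{\sigma}\le\min\big(d\chi,\sqrt{d\kappa}\big).
\]
Lemma~\ref{lem:post} now gives the fourth row. This row absorbs the term $d$ in the third row, because $\chi\ge1$ and $\kappa\ge d$. We stop the algorithm if it exceeds the resulting budget, which happens only after a subroutine has failed.

It remains to account for implementation errors. Suppose that a unitary has block $L'$, with $\|L'-L\|\le\zeta$ and $\|L\|\le1$. After idle ancillas are added, its first block column is the isometry with blocks $L'$ and $V'\sqrt{I-L'^\dagger L'}$, for some isometry $V'$. Replacing $L'$ by $L$ moves this column by at most $\zeta+\sqrt{2\zeta}$. Two isometries at distance $x$ differ by a unitary at distance $O(x)$ from the identity. Hence the circuit is within $O(\sqrt\zeta)$ of an exact block-encoding of $L$.

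Errors in operator norm add over calls, and our subroutines are nested to constant depth. Proceeding from the outermost level inward, we can therefore take every error and failure probability to be a fixed power of $\gamma\epsilon/(\nu\kappa)$, and keep their total effect below $\epsilon$. By Lemma~\ref{lem:tools} this costs only logarithmic factors.
\end{proof}

We now compare with Ref.~\cite{Li}. Its analysis uses $n'=O(n'')$ and the following two conditions, none of which Theorem~\ref{thm:upper} needs.

(H1) At least half of the entries of $\binom XY$ exceed $m_0$ in absolute value.

(H2) At least half of the entries of the $c$ class sums of the columns of $\binom XY$ exceed $n''m_0$ in absolute value.

Ref.~\cite{Li} states no gap assumption, but its phase estimation separates eigenvectors only when their eigenvalues differ by order $\epsilon_4$. We therefore compare at $\gamma=\epsilon_4/n'$. Appendix~\ref{app:par} shows that under (H1), (H2) and $d,\mu/m_0,n'/n''=O(1)$, our cost is
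\begin{equation}\label{eq:compare}
\tO\big(\min(\kappa n',\chi^2n)/\epsilon_4\big).
\end{equation}
The $\kappa$ of Ref.~\cite{Li} is called the condition number of $\rho_E$, which literally is our $\chi^2$. The inversion lemma applied there~\cite{CGJ} requires the eigenvalues of $\rho_E$ to be at least $1/\kappa$, which is our definition. Eq.~\eqref{eq:compare} removes the factor $\sqrt{p+q}$ under either reading.

If $\nu$, $\kappa$ and $1/\gamma$ are polylogarithmic, so is the running time. In that regime the data have low rank and sampling methods~\cite{Chia} become relevant. We do not claim an exponential advantage over them.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$. There is a constant $c_0$, depending only on $d$, such that the following holds whenever $\nu,\kappa,\chi,c,1/\gamma\ge c_0$ and $\chi\le\sqrt\kappa$. Consider all instances, of all sizes, with at most $c$ classes and parameters $(\nu,\kappa,\chi,\gamma)$.

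(i) A quantum algorithm that prepares $|\bw_d\rangle$ to trace distance $1/4$ on these instances makes, in the worst case,
\[
\Omega\!\left(\frac{\sqrt\kappa}{\gamma}\Big[\nu\sqrt{\min(c,\kappa)}+\chi\Big]\right)
\]
queries.

(ii) A randomized classical algorithm that samples from the squared amplitudes of $|\bw_d\rangle$, to total variation distance $1/4$, reads $\Omega(\kappa\chi^2/\gamma^2)$ entries in the worst case.

The implied constants depend only on $d$. The hard instances have $A=B$, equal class sizes, invertible $E$ and $p=q=\Theta(\kappa)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For fixed $d$, part (i) matches Eq.~\eqref{eq:main} whenever $\nu=O(1)$ or $\chi^2=O(c)$. If $c$ and $\chi$ are unrestricted, the complexity is $\widetilde\Theta(\nu\kappa/\gamma)$. For $\chi=\sqrt\kappa$ and bounded $\nu$ and $c$, the quantum cost is $\widetilde\Theta(\kappa/\gamma)$ and the classical cost is $\Omega(\kappa^2/\gamma^2)$. In both of these cases the hard instances for $d=1$ satisfy (H1) and (H2), as shown in Appendix~\ref{app:par}. In the second case Step 3 finds the eigenvalues with only $\tO(\sqrt\kappa/\gamma)$ queries, so the projection vectors are harder than the eigenvalues.

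When $c\le\kappa$, our algorithm uses the entries only through the block-encoding of $Z/\alpha$. Among such algorithms its dependence on $d$ is also optimal.

\begin{theorem}\label{thm:block}
Let $d$ be even, $d\gamma\le1/32$, $\kappa\ge6d$ and $\nu\ge2$. Consider instances with $2d$ classes and parameters $(\nu,\kappa,\sqrt\kappa,\gamma)$, whose data are available only through a block-encoding of $Z/\alpha$, now with $\alpha=\nu\|Z\|_F$. Preparing $|\bw_1\rangle\otimes\dots\otimes|\bw_d\rangle$ to trace distance $1/4$ requires $\Omega(\nu\sqrt d\,\kappa/\gamma)$ controlled calls to this unitary and its inverse in the worst case.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\section{Conclusion}\label{sec:con}

Under the gap and conditioning promises of Eq.~\eqref{eq:par}, the first $d$ DCCA projection vectors can be prepared in time $\tO(\nu\sqrt d\,\kappa/\gamma)$. For fixed $d$ this is optimal in the worst case, up to logarithms. The upper bound covers ordinary CCA by taking $c=n$.

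Two questions remain open. The factor $\sqrt d$ is proved necessary only for block-encoding access, and entry queries might allow a smaller one. Also, when $\nu$ is unbounded and $\chi^2\gg c$, the upper bound contains $\nu\chi$ where the lower bound contains $\chi$.

\appendix

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

\emph{Case $c\le\kappa$.}
Put $\omega=1/(4c)$. Let $PQ=\sum_ks_k\mathbf x_k\mathbf y_k^T$ be a singular value decomposition with all $s_k>0$. By Lemma~\ref{lem:tools}(a), at cost $\tO(\Lambda/\tau)$ we block-encode
\[
G=\sum_kg(s_k)\mathbf x_k\mathbf y_k^T,\qquad |g|\le1,\qquad g\ge0.9\ \text{on }[\tau/2,1].
\]
Apply $G$ to one half of a maximally entangled state on $\mathbb C^{2c}\otimes\mathbb C^{2c}$. The flagged component has $\varrho=GG^T/(2c)\preceq2\omega I$.

If $\theta_i\ge\tau$, the eigenvalue equation gives $\bu_i=PQ\mathbf z$ with $\mathbf z=RQ^T\bu_i/\theta_i$ and $\|\mathbf z\|\le1/\tau$. Thus $\bu_i$ lies in the span of the $\mathbf x_k$, and
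\[
\sum_{s_k<\tau/2}(\mathbf x_k^T\bu_i)^2=\sum_{s_k<\tau/2}s_k^2(\mathbf y_k^T\mathbf z)^2\le\frac14 .
\]
Hence $\|G^T\bu_i\|^2\ge0.81\cdot\frac34>\frac12$, which gives $\bu_i^T\varrho\,\bu_i\ge\omega$.

\emph{Case $c>\kappa$.}
Prepare both index registers in uniform superposition, perform the rotation of stage (1.1), and apply $\diag(J,J)$ to the column register. The flagged component is $\alpha^{-1}\sum_{ij}Z_{ij}|i\rangle|j\rangle$, whose norm is $\|Z\|_F/\alpha\ge1/\Lambda$. By Lemma~\ref{lem:tools}(d), at cost $\tO(\Lambda)$ we find $F$ with $\|Z\|_F^2\le F\le2\|Z\|_F^2$. At the same cost we can prepare the normalized component.

Now apply $\sigma Z^+/2$ to the first register. The amplitudes become the entries of $\sigma P/(2\|Z\|_F)$, so
\[
\varrho=\frac{\sigma^2}{4\|Z\|_F^2}\,P .
\]
Since $P\bu_i=\bu_i$ for $\theta_i>0$, Eq.~\eqref{eq:seed} holds with $\omega=\sigma^2/(4F)\ge1/(8\kappa)$. \qed

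\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

For the analysis, measure $\{\Pi_\theta\}$, the eigenspaces of $W$, on every stored register at the end of Step 3. We show that with probability $1-\tO(d\zeta)$ the $i$th kept register gives $\theta_i$, for all $i\le d$. These eigenvalues are simple. So without this measurement the kept registers have fidelity $1-\tO(d\zeta)$ with $\bigotimes_i|\bu_i\rangle$.

The estimation circuits commute with the $\Pi_\theta$, so probabilities can be computed classically. The flag is raised together with eigenvalue $\theta$ with probability $\tr(\Pi_\theta\varrho)$. Given $\theta$, each estimate is accurate except with probability $\zeta$. We take $\zeta\le\omega/4$.

Consider a round, and assume that the earlier rounds succeeded. Call $k+1,\dots,k+h$ the \emph{targets}. Since $j-h+1>j/2$, the gap promise gives
\begin{equation}\label{eq:far}
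\theta_{k+h}\ge\theta_{d+1}+(j-h+1)\gamma>\theta_{d+1}+4\delta\ge4\delta .
\end{equation}
In particular, the lower bound in Eq.~\eqref{eq:seed} applies to all targets.

(1) \emph{If $t\ge\theta_{k+h}-2\delta$, then $\Pr\mathcal E_t\le5j\omega$.}
An eigenvalue that produces $\mathcal E_t$ with an accurate estimate is at least $\theta_{k+h}-3\delta$. By Eq.~\eqref{eq:far} it is one of $\theta_1,\dots,\theta_d$, and at most $j$ of these have index above $k$. If $k\ge1$, it is also at most $\theta_k+\gamma/8+2\delta$. The number of such eigenvalues with index at most $k$ is then no more than
\[
1+\frac{\gamma/8+2\delta}{\gamma}=\frac98+\frac j4\le\frac{11j}{8}.
\]
Each eigenvalue has weight at most $2\omega$. Hence $\Pr\mathcal E_t\le\frac{19}{4}j\omega+\zeta\le5j\omega$.

(2) \emph{The chosen $t$ satisfies $t\le\theta_{k+h}-\delta$ and $\Pr\mathcal E_t<10j\omega$.}
The second inequality holds because $t$ was called light. If $t=0$, the first follows from Eq.~\eqref{eq:far}. Otherwise $t-\delta$ was called heavy, so $\Pr\mathcal E_{t-\delta}>5j\omega$, and (1) gives $t-\delta<\theta_{k+h}-2\delta$.

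(3) \emph{Every target is sampled.}
A target eigenvalue lies in $[\theta_{k+h},\hat\theta_k]$. By (2), every accurate coarse estimate of it lies in $[t,\hat\theta_k+\delta]$. So each target occurs together with $\mathcal E_t$ with probability at least $\omega/2$. It follows that $\Pr\mathcal E_t\ge j\omega/4$, and that each target has conditional probability at least $1/(20j)$. Stage (3.3) therefore samples all targets except with probability $\zeta$.

(4) \emph{The selection is correct.}
Assume that all fine estimates are accurate and that $\hat\theta_{i-1}$ was chosen correctly. A register with index below $i$ has estimate at least $\hat\theta_{i-1}-\gamma/4$, so it is excluded. A register with index $i$ has estimate in $[\theta_i-\gamma/8,\hat\theta_{i-1}-3\gamma/4]$, so it is admitted. Every other register has estimate at most $\theta_i-7\gamma/8$. Thus stage (3.4) keeps a register with index $i$.

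The circuit of stage (3.1) costs $\tO(\Lambda/(j\gamma))$. Each test and each amplification calls it $\tO((j\omega)^{-1/2})$ times; note that $j\omega\le4$ by (3). A round has logarithmically many tests and $\tO(j)$ samples, so it costs
\[
\tO\!\left(j\Big[\frac{1}{\sqrt{j\omega}}\cdot\frac{\Lambda}{j\gamma}+\frac\Lambda\gamma\Big]\right)
=\tO\!\left(\frac\Lambda\gamma\Big[\frac1{\sqrt{j\omega}}+j\Big]\right).
\]
Each round replaces $j$ by $\lfloor j/2\rfloor$. Summing the costs and the failure probabilities over the rounds proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

All other eigenvalues of $W$ are at distance at least $\gamma$ from $\theta_i$. We can therefore reflect about $|\bu_i\rangle$ at cost $\tO(\Lambda/\gamma)$. To do so, estimate the eigenvalue with precision $\gamma/8$, flip the sign unless the estimate is within $\gamma/2$ of $\hat\theta_i$, and undo the estimation. The implementation error is $O(\sqrt\zeta)$.

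Let $U$ block-encode $\sigma(Z^T)^+/2$, and write
\[
|\psi\rangle=U|0\rangle|\bu_i\rangle=\sin\varphi\,|0\rangle|\bw_i\rangle+\cos\varphi\,|{\perp}\rangle,
\qquad\sin\varphi=\frac{\sigma\|\bw_i\|}{2}\le\frac12 ,
\]
where $|{\perp}\rangle$ has no component with flag $|0\rangle$. Conjugating the reflection about $|0\rangle|\bu_i\rangle$ by $U$ gives the reflection about $|\psi\rangle$. Its product with the sign flip of the flag is a rotation $\mathcal G$ by $2\varphi$ in the plane spanned by $|0\rangle|\bw_i\rangle$ and $|{\perp}\rangle$.

Prepare $|\psi\rangle$ and measure whether the flag is $|0\rangle$. Success gives $|\bw_i\rangle$, and failure gives $|{\perp}\rangle$. After a failure we use a randomized schedule as in Ref.~\cite{BBHT}. An attempt of length $N$ applies $\mathcal G^k$, with $k$ uniform in $\{0,\dots,N-1\}$, and repeats the measurement. A failed attempt restores $|{\perp}\rangle$, so no new copy is needed. The success probability of an attempt is
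\[
\frac1N\sum_{k=0}^{N-1}\sin^2(2k\varphi)\ge\frac12-\frac1{2N\sin2\varphi},
\]
which is at least $1/4$ once $N\ge2/\sin\varphi$.

Make $O(\log(1/\zeta))$ attempts for each $N=1,2,4,\dots$. With probability at least $1-\zeta$, success occurs within $O(\log(1/\zeta)/\sin\varphi)$ uses of $\mathcal G$. Finally,
\[
1=\bu_i^TZ^T\bw_i\le\|Z\bu_i\|\,\|\bw_i\|,
\]
so $1/\sin\varphi\le2\|Z\bu_i\|/\sigma$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first take $d=1$ and give one family of instances for each term of the bound. The class labels are fixed and known in both families.

\subsection{Common setting}

Let $A=B$, and let all classes have the same size. Put $\Sigma=XX^T/n$, and let $\Gamma$ be the average of $\mathbf m\mathbf m^T$ over the centered class means $\mathbf m$. Then $XCX^T=nn'\Gamma$, and $\Sigma-\Gamma$ is the within-class covariance. Eq.~\eqref{eq:gep} becomes $\Gamma\bw_y=\theta\Sigma\bw_x$ and $\Gamma\bw_x=\theta\Sigma\bw_y$. Subtracting gives $(\Gamma+\theta\Sigma)(\bw_x-\bw_y)=0$. So for $\Sigma\succ0$ and $\theta>0$ the problem is
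\begin{equation}\label{eq:lda}
\bw_x=\bw_y,\qquad\Gamma\bw_x=\theta\,\Sigma\bw_x .
\end{equation}

Let $p$ be the largest power of two with $p\le\kappa/8$. Let $\be_1,\dots,\be_p$ be the orthonormal Hadamard basis of $\mathbb R^p$, whose entries are $\pm1/\sqrt p$. We take $\sigma^2=n/2$. If $\Sigma\succeq I$ and $\tr\Sigma<2p$, this choice is valid and
\begin{equation}\label{eq:check}
\frac{\|Z\|_F^2}{\sigma^2}=4\tr\Sigma<\kappa,\qquad
\frac{\|Z\|}{\sigma}=\sqrt{2\|\Sigma\|},\qquad
\frac{\alpha}{\|Z\|_F}\le\sqrt2\,\mu .
\end{equation}
All promises will hold strictly. They therefore survive small perturbations, including rounding the entries to sufficiently many bits.

\subsection{The term $\nu\sqrt{\kappa\min(c,\kappa)}/\gamma$}

Let $r$ be the largest even integer with $r\le\min(c,p)/2$. Put
\[
v=\lfloor\nu/2\rfloor-2,\qquad m=\lfloor1/(9\gamma)\rfloor,\qquad N=v^2pm .
\]
The hidden input is a string $z\in\{0,1,\dots,r\}^N$. One nonzero symbol $j$, called \emph{deficient}, occurs $m-1$ times, and every other nonzero symbol occurs $m$ times. The number of zeros is $N_0=N-rm+1>N/2$.

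Set $\be_0=0$. For every $(l,l',i,s,s',s'')\in[r]\times[p]\times[N]\times\{\pm1\}^3$, include the sample
\[
s\sqrt r\,\be_l+s'\sqrt p\,\be_{l'}+s''v\sqrt p\,\be_{z_i}
\]
and assign it to the class $(l,s)$. There are $2r\le c$ classes, the sample mean is zero, and we may take $\mu=v+2$. A query to $M$ can be simulated by two queries to $z$. Averaging over the signs cancels all cross terms and gives
\[
\Gamma=\sum_{l=1}^r\be_l\be_l^T,\qquad
\Sigma=I+2\sum_{l=1}^r\be_l\be_l^T-\frac1m\be_j\be_j^T .
\]
Hence $\theta_1=1/(3-1/m)$ and $\theta_2=1/3$, so $\theta_1-\theta_2>1/(9m)\ge\gamma$. Also $I\preceq\Sigma\preceq3I$ and $\tr\Sigma<2p$. By Eq.~\eqref{eq:check} the instance has the required parameters. The solution is $\bw_x=\bw_y\propto\be_j$, so measuring the output in the Hadamard basis reveals $j$ with probability at least $3/4$.

We use Ambainis's adversary theorem~\cite{Amb} in the following form. Suppose that a relation joins strings with different answers, and that every string involved has at least $K$ partners. Let $K_{z,i}$ count the partners of $z$ that differ from it at position $i$. If $K_{z,i}K_{z',i}\le K'$ whenever partners $z,z'$ differ at $i$, then bounded-error computation of the answer needs $\Omega(K/\sqrt{K'})$ queries.

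The answer here is whether $j\le r/2$. Let $z$ have deficient symbol $j\le r/2$. Its partners are obtained by changing one occurrence of a symbol $j'>r/2$ to $0$, and one of the zeros of $z$ to $j$. The resulting string $z'$ has deficient symbol $j'$, and the reverse move has the same form with the two halves of $[r]$ exchanged. So every string has $K=(rm/2)N_0$ partners.

At a position $i$ where two partners differ, exactly one of them has a zero. That string has $rm/2$ partners differing from it at $i$, and the other has $N_0$. Thus we may take $K'=K$, and the number of queries is
\[
\Omega(\sqrt K)=\Omega(vm\sqrt{rp})=\Omega\big(\nu\sqrt{\kappa\min(c,\kappa)}/\gamma\big).
\]

\subsection{The term $\chi\sqrt\kappa/\gamma$ and the classical bound}

We start from a two-dimensional problem with a very sensitive solution. The effect is analogous to the squared condition number in least squares with a nonzero residual~\cite{GW}. For $b\ge1$, $\gamma\le1/32$ and $s=\pm1$, put
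\begin{equation}\label{eq:gadget}
\eta=\frac{8\gamma}{b},\quad t^2=1+\frac\eta b-\eta b-\eta^2,\quad
\Gamma_s=\begin{pmatrix}b^2&s\eta b\\s\eta b&t^2+\eta^2\end{pmatrix},\quad
S=\begin{pmatrix}b^2&0\\0&1\end{pmatrix}.
\end{equation}
Here $t^2>0$ and $t^2+\eta^2\le1$. Direct multiplication gives
\[
\Gamma_s\binom1s=\ell_1S\binom1s,\qquad\ell_1=1+\frac{8\gamma}{b^2}.
\]
The trace of $S^{-1}\Gamma_s$ shows that its other eigenvalue is $\ell_2=1-8\gamma$. Therefore
\begin{equation}\label{eq:ratio}
8\gamma\le\ln(\ell_1/\ell_2)\le19\gamma .
\end{equation}
If $S$ is the within-class covariance, an eigenvalue $\ell$ corresponds to $\theta=\ell/(1+\ell)$ in Eq.~\eqref{eq:lda}. On $[1/2,2]$ the derivative of $\theta$ with respect to $\ln\ell$ is at least $2/9$. So two eigenvalues in this interval with ratio $\ell_1/\ell_2$ give values of $\theta$ that differ by more than $\gamma$.

We now spread the sign $s$ over all entries of the data. Take $b=\min(\chi/3,\sqrt p/8)$. Then $b=\Omega(\chi)$, and $b\ge4$ if $c_0$ is large. Give sample $j$ three known signs $g_1(j),g_2(j),f(j)$, with all eight patterns equally frequent, and assign it to the class $(g_1(j),g_2(j))$. Let $z_{kj}\in\{\pm1\}$, for $k\in[p]$ and $j\in[n]$, be independent with mean $s\beta$, where $\beta=\eta/\sqrt{p+\eta^2}$. Define
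\[
A_{kj}=\big(b\,g_1(j)+\sqrt{b^2-1}\,f(j)\big)e_{1,k}+t\,g_2(j)\,e_{2,k}+\sqrt{p+\eta^2}\;g_1(j)\,e_{2,k}\,z_{kj}.
\]
The first two terms together have absolute value at most $(2b+1)/\sqrt p\le3/8$, and the last has absolute value $\sqrt{1+\eta^2/p}$. So we may take $\mu=2$.

The last term has mean $s\eta g_1(j)e_{2,k}$ and variance exactly $1$. Let $n\to\infty$ with everything else fixed. By the law of large numbers the class means converge in probability to
\[
b\,g_1\be_1+(t\,g_2+s\eta g_1)\be_2 ,
\]
and, in the Hadamard basis,
\[
\Gamma\to\Gamma_s\oplus0,\qquad\Sigma\to(\Gamma_s+S)\oplus I_{p-2}.
\]
The limit satisfies $I\preceq\Sigma\preceq3b^2I$ and $\tr\Sigma\le p+2b^2<2p$. Its gap exceeds $\gamma$, and its leading solution is $\be_1+s\be_2$. By Eq.~\eqref{eq:check} and continuity, with probability $1-o(1)$ the instance has the required parameters and its solution is $o(1)$-close to this one in direction.

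The vectors $\be_1+\be_2$ and $\be_1-\be_2$ have disjoint supports. A single coordinate sampled from the output therefore determines $s$ with probability at least $3/4-o(1)$. Fix $n$ so large that this exceeds $2/3$.

Let a quantum algorithm make at most $T$ queries on valid instances, and stop it after $T$ queries on all others. Each entry of $M$ depends on a single $z_{kj}$. So the probability of guessing $s=1$ is a multilinear polynomial of degree at most $2T$ in these variables~\cite{Beals}. Its expectation over independent signs of mean $x$ is a polynomial $F(x)$ of degree at most $2T$. We have $0\le F\le1$ on $[-1,1]$ and $F(\beta)-F(-\beta)\ge1/3$. Bernstein's inequality gives $|F'(x)|\le T/\sqrt{1-x^2}$, and hence
\[
T=\Omega(1/\beta)=\Omega(b\sqrt p/\gamma)=\Omega(\chi\sqrt\kappa/\gamma).
\]
The larger of our two quantum bounds is at least half of their sum, which proves (i) for $d=1$.

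For a classical algorithm, each newly read $z_{kj}$ is an independent sign of mean $s\beta$. The two distributions of a transcript with $T$ queries thus have relative entropy $O(T\beta^2)$. Pinsker's inequality forces $T=\Omega(\beta^{-2})=\Omega(\kappa\chi^2/\gamma^2)$, which proves (ii) for $d=1$.

\subsection{Fixed $d>1$}

In either family, replace every sample by $4^{d-1}$ copies, indexed by signs $(x_l,y_l)_{l<d}$, and split every class according to $(x_l)_{l<d}$. Append to both views the features $x_l+\tau_ly_l$, where $1/(1+\tau_l^2)=1-l/(3d)$. This adds a diagonal block to $\Gamma$ and to $\Sigma$, and leaves the old blocks unchanged.

The $d-1$ new eigenvalues exceed $2/3$ and are spaced by $1/(3d)$. The old leading eigenvalue is at most $5/9+o(1)$. So the gap promise holds for small $\gamma$, and the old $\bw_1$ becomes $\bw_d$. The other parameters grow by factors depending only on $d$. Starting from correspondingly smaller parameters completes the proof. \qed

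\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

Use Eq.~\eqref{eq:gadget} with $b=\sqrt{\kappa/(6d)}$, and put $\rho=\ell_1/\ell_2$. By Eq.~\eqref{eq:ratio}, $\rho^d<2$. The hidden input is $s\in\{\pm1\}^{d/2}$.

Let $A=B$ be block diagonal with $d/2$ blocks of size $2\times16$. The columns of block $l$ are indexed by signs $(g_1,g_2,f_1,f_2)$, have class $(l,g_1,g_2)$, and equal
\[
\binom{b\,(g_1+\tau_lf_1)}{t\,g_2+s_l\eta g_1+\tau_lf_2},\qquad\tau_l=\rho^{\,l-1}.
\]
The data are centered, and block $l$ of $XX^T$ is $16(\Gamma_{s_l}+\tau_l^2S)$. So $\sigma=4$ is valid, $\|Z\|_F$ does not depend on $s$, and
\[
\kappa/3=2db^2\le\|Z\|_F^2/\sigma^2\le6db^2=\kappa .
\]
The numbers $\theta_i/(1-\theta_i)$ for $i\le d$ are $\ell_1\rho^{1-i}\in[1/2,2]$, and $\theta_{d+1}=0$. Thus the gap promise holds. In each view, $\bw_{2l-1}$ is proportional to $(1,s_l)$ on block $l$. So each $s_l$ can be read from the output with probability at least $3/4$.

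With $L=Z/\alpha$, take the oracle
\[
U_s=\begin{pmatrix}L&\sqrt{I-LL^T}\\\sqrt{I-L^TL}&-L^T\end{pmatrix}.
\]
It is a direct sum over the blocks $l$. Let $s^l$ be $s$ with the $l$th sign flipped. The flip changes only block $l$ of $Z$, and by $8\eta$ in norm. Since $\|L\|\le1/2$, the square roots are Lipschitz in $L$. Hence $U_s$ and $U_{s^l}$ differ only on block $l$, and by $O(\eta/\alpha)$ in norm.

Let $|\psi_s\rangle$ be the purified state of the algorithm, and put $\Phi=\mathbb E_s\sum_l|\langle\psi_s|\psi_{s^l}\rangle|$ for uniform $s$. Initially $\Phi=d/2$. At the end $\Phi\le(\sqrt3/2)(d/2)$, because two states that can be distinguished with error $1/4$ have overlap at most $\sqrt3/2$. Let $\Pi_l$ project the queried register onto block $l$. One call changes $\Phi$ by at most
\[
O(\eta/\alpha)\;\mathbb E_s\sum_l\|\Pi_l\psi_s\|\,\|\Pi_l\psi_{s^l}\|
\le O(\eta/\alpha)\;\mathbb E_s\sum_l\|\Pi_l\psi_s\|^2=O(\eta/\alpha).
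\]
The number of calls is therefore $\Omega(d\alpha/\eta)=\Omega(d\nu\sqrt\kappa\,b/\gamma)=\Omega(\nu\sqrt d\,\kappa/\gamma)$. \qed

\section{Parameters analysis}\label{app:par}

(1) \emph{Proof of Eq.~\eqref{eq:compare}.}
Condition (H1) gives $\|Z\|_F^2\ge n(p+q)m_0^2/2$, so $\nu=2\mu/m_0$ is valid.

The sum of class $k$ in either view has squared norm at most $n_k\|Z\|^2$. Hence (H2) gives $c(p+q)(n''m_0)^2/2\le2n\|Z\|^2$. Using $\|Z\|_F\le\alpha$ and $n\le cn'$, we obtain
\[
\frac{\|Z\|_F^2}{\sigma^2}\le\frac{2\mu^2n(p+q)}{\sigma^2}\le8c\,\chi^2\Big(\frac{\mu}{m_0}\Big)^2\Big(\frac{n'}{n''}\Big)^2 .
\]
When $d,\mu/m_0,n'/n''=O(1)$, Theorem~\ref{thm:upper} therefore costs $\tO(\min(\kappa,c\chi^2)/\gamma)$. Substituting $\gamma=\epsilon_4/n'$ and $cn'=O(n)$ gives Eq.~\eqref{eq:compare}.

(2) \emph{The extremal hard instances for $d=1$ satisfy (H1) and (H2).}
In the first family of Appendix~\ref{app:lower} take $c\ge\kappa$, so that $r=p/2$. More than half of the samples have $z_i=0$, and their entries have absolute value at least $1-1/\sqrt2$. All entries of the class means have absolute value $1/\sqrt2$. Both conditions hold with $m_0=1/4$, and $\mu/m_0=\Theta(\nu)$.

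In the second family take $\chi=\sqrt\kappa$, so that $b=\sqrt p/8$. With probability $1-o(1)$, every centered entry has absolute value at least $5/8-o(1)$, and every entry of a class mean has absolute value at least $(b-1-\eta)/\sqrt p-o(1)>1/16$. Both conditions hold with $m_0=1/16$ and $\mu=2$.

\begin{thebibliography}{99}
\bibitem{HHL} A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. \textbf{103}, 150502 (2009).
\bibitem{QPCA} S. Lloyd, M. Mohseni, and P. Rebentrost, Nature Physics \textbf{10}, 631 (2014).
\bibitem{QLDA} I. Cong and L. Duan, New J. Phys. \textbf{18}, 073011 (2016).
\bibitem{DCCA} T.-K. Sun, S.-C. Chen, J.-Y. Yang, and P.-F. Shi, in \emph{Eighth IEEE International Conference on Data Mining} (2008), pp. 1043--1048.
\bibitem{Li} Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, and Q.-Y. Wen, \emph{Quantum discriminative canonical correlation analysis}, arXiv:2206.05526 (2022).
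\bibitem{Liu} H.-L. Liu, C.-H. Yu, L.-C. Wan, S.-J. Qin, F. Gao, and Q.-Y. Wen, \emph{Quantum mean centering for block-encoding-based quantum algorithm}, arXiv:2208.02143 (2022).
\bibitem{Shao} C. Shao and J.-P. Liu, arXiv:2010.15027 (2020).
\bibitem{Low} G. H. Low, \emph{Multivariate quantum signal processing}, arXiv:2610.01125 (2026).
\bibitem{Ahammad} M. Ahammad, \emph{QPSVT: Quantum pairwise singular value transformation}, arXiv:2612.20026 (2026).
\bibitem{qiCCA} N. Koide-Majima and K. Majima, Neural Networks \textbf{135}, 55 (2021).
\bibitem{Chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang, and C. Wang, arXiv:1910.06151 (2019).
\bibitem{BG} \AA. Bj\"orck and G. H. Golub, Math. Comp. \textbf{27}, 579 (1973).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, in \emph{Proceedings of the 51st ACM Symposium on Theory of Computing} (2019), pp. 193--204; arXiv:1806.01838.
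\bibitem{LT} L. Lin and Y. Tong, Quantum \textbf{4}, 372 (2020).
\bibitem{ORR} M. Ozols, M. Roetteler, and J. Roland, ACM Trans. Comput. Theory \textbf{5}, 11 (2013).
\bibitem{BM} P. Beame and W. Machmouchi, \emph{The quantum query complexity of $\mathrm{AC}^0$}, arXiv:1008.2422 (2010).
\bibitem{NW} A. Nayak and F. Wu, in \emph{Proceedings of the 31st ACM Symposium on Theory of Computing} (1999), pp. 384--393.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{CGJ} S. Chakraborty, A. Gily\'en, and S. Jeffery, arXiv:1804.01973 (2018).
\bibitem{BBHT} M. Boyer, G. Brassard, P. H{\o}yer, and A. Tapp, Fortschr. Phys. \textbf{46}, 493 (1998).
\bibitem{Amb} A. Ambainis, J. Comput. Syst. Sci. \textbf{64}, 750 (2002).
\bibitem{GW} G. H. Golub and J. H. Wilkinson, Numer. Math. \textbf{9}, 139 (1966).
\bibitem{Beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
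\end{thebibliography}

\end{document}
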